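\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Moving anchors with Nesterov's rate]{Moving anchor methods with Nesterov's rate for angle-bounded minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Anchored extragradient methods reduce the squared gradient norm of a smooth convex-concave function at the rate $O(1/k^2)$, whereas smooth convex minimization admits $O(1/k^4)$. We show that moving anchors carry the faster rate over to a classical family of nonlinear minimax problems, without strong convexity and without assuming that the coupling is small. If the saddle operator is angle-bounded in the sense of Br\'ezis and Browder, our method has rate $k^{-4+o(1)}$. Under a four-point form of the same condition, which includes $4$-cyclic monotonicity, it has the optimal rate $O(1/k^4)$. Convex constraints are allowed. Every method that moves in the span of the saddle operator is polynomially slower, even on quadratics. We also prove that the hypothesis cannot be replaced by its infinitesimal form: if one only knows that the Jacobian has angle at most $\theta$ at each point, no deterministic first-order method beats $k^{-2-2\cos\theta}$ by more than logarithmic factors.
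\end{abstract}

\maketitle

\section{Introduction}

Consider the minimax problem
\begin{equation}\label{problem}
\min_{x\in X}\max_{y\in Y}L(x,y),
\end{equation}
where $X\subseteq\RR^n$ and $Y\subseteq\RR^m$ are nonempty closed convex sets and $L$ is smooth and convex-concave. Its saddle operator is $G=(\nabla_xL,-\nabla_yL)$. In the unconstrained case, progress is commonly measured by $\|G\|^2=\|\nabla L\|^2$.

Two optimal rates are known for this quantity. The extra anchored gradient method, or EAG, achieves $O(1/k^2)$ after $k$ gradient evaluations, and this is the best possible order for general convex-concave functions \cite{YR}. When the maximizing player is absent, the optimal order is $O(1/k^4)$ \cite{KF,NGGD,Nem}. The second player thus costs half of the exponent. This paper asks when that cost can be avoided.

\subsection{Motivations and Contributions}
Alcala, Chow and Sunkula \cite{ACS} sought further acceleration by letting the anchor of EAG move. They proved that the order $O(1/k^2)$ is retained, observed better constants in experiments, and asked which problems a moving anchor can exploit. We give an answer in which the order itself improves.

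The relevant property is \emph{angle-boundedness} \cite{BB,BH}: for some constant $\sigma$ and all points $z_0,z_1,z_2$,
\begin{equation}\label{BB}
\ip{G(z_1)-G(z_2)}{z_2-z_0}\le\sigma\ip{G(z_1)-G(z_0)}{z_1-z_0}.
\end{equation}
This limits the rotation of $G$ relative to its dissipation. It excludes bilinear games, as any condition giving a faster rate must. It does allow arbitrarily ill-conditioned problems in which $\nabla^2_{xy}L$ is as large as the rest of the Hessian.

Our contributions are the following.
\begin{enumerate}
\item We construct a method with nested moving anchors that attains $\|G\|^2\le k^{-4+o(1)}$ on every smooth angle-bounded minimax problem. Under a four-point version of \eqref{BB} it attains $O(1/k^4)$, which is optimal (Theorem~\ref{thm:main}). The exponent does not depend on $\sigma$. For strongly convex-concave problems with condition number $\kappa$, the corresponding costs are $\kappa^{1/2+o(1)}$ and $O(\sqrt\kappa)$ per digit of accuracy (Theorem~\ref{thm:strong}).

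\item This yields a polynomial separation from all methods that move in the span of the values of $G$, including those of \cite{YR,LK,ACS}. On $4$-cyclically monotone problems they cannot beat $k^{-3}$, and their limiting exponent tends to $2$ as $\sigma$ grows (Proposition~\ref{prop:span}).

\item For quadratics, angle-boundedness is equivalent to the numerical range of the Jacobian lying in a sector of half-angle $\theta<\pi/2$. For nonlinear problems we prove that this pointwise condition does not suffice. Every deterministic first-order method is then subject to the lower bound $\Omega\big((k\log k)^{-2-2\cos\theta}\big)$, for every $\theta>0$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Prior Work, Literature Review \& Preliminaries}

\subsection{Anchoring and acceleration}
Anchoring goes back to Halpern \cite{Hal}. Yoon and Ryu \cite{YR} combined it with extragradient steps, and Lee and Kim \cite{LK} improved the constant and covered negative comonotonicity with their method FEG. Tran-Dinh \cite{TD} rewrote such schemes in the form of Nesterov's method \cite{Nes83}; the order remains $O(1/k^2)$.

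Nesterov's acceleration is known to apply to the \emph{uncoupled} part of a minimax problem \cite{CLO,WL}; see \cite{NC} for recent lower bounds in terms of blockwise smoothness constants. When both players have strong convexity modulus $\mu$, these complexities contain the term $\|\nabla^2_{xy}L\|/\mu$. The operator decomposition method of Lee, Ryu and Yun \cite{LRY} has a similar term for the non-gradient part. Such bounds are of order $\kappa$ on the class studied here. Azizian et al.\ \cite{Azi} obtain acceleration from the shape of the spectrum of the Jacobian, with local guarantees in the nonlinear case.

\subsection{Methods that separate the players}
Shugart and Altschuler \cite{SA} proved that treating $x$ and $y$ differently gains a constant factor over all span methods on convex-concave quadratics. They asked for larger gaps and for results beyond quadratics. For linear systems with a bounded angle, preconditioning by the symmetric part is classical \cite{Wid} and gives the quadratic case of our upper bound up to logarithms. That argument relies on a fixed Hessian, and Theorem~\ref{thm:lower} shows that its most direct nonlinear analogue is false.

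Several parts of our method have precedents. The basic step combines the damped best-response dynamics of \cite{HS} with a primal-dual coupling in the style of Nesterov's excessive gap technique \cite{Nes05}. Nested proximal loops for the two players appear in \cite{LJJ,WL}, and Wang and Li \cite{WL} use a recursion with subpolynomial overhead for quadratic games. The main new ingredient is Lemma~\ref{lem:key}. It lowers the number of anchored subproblems needed to remove a factor $K$ of regularization from the usual $K^{1/2}$ to $K^{1/4}$ or $K^{1/6}$.

\subsection{Preliminaries}
Throughout, $L$ is convex-concave on $\RR^n\times\RR^m$ and $R$-smooth, meaning that $G$ is $R$-Lipschitz. Put $Z=X\times Y$, with normal cone $N_Z$ and projection $\Pi_Z$. We assume that \eqref{problem} has a saddle point $z^*$.

For a saddle function $f$ with saddle operator $G_f$, write $A_f=G_f+N_Z$. A \emph{residual} of $f$ at $z$ is a vector $g\in A_f(z)$. Without constraints, the only residual is $G_f(z)$. We count gradient evaluations; our algorithms use at most one projection per evaluation. The letter $C$ denotes an absolute constant, and $C_\sigma$ a constant depending only on $\sigma$.

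\begin{definition}
Let $q\in\{3,4\}$ and $\sigma\ge1$. A monotone operator $A$ is \emph{$(q,\sigma)$-angle-bounded} if, for all $z_0,\dots,z_{q-1}$ and all $g_i\in A(z_i)$, with $z_q=z_0$,
\begin{equation}\label{angle}
\sum_{i=0}^{q-1}\ip{g_i}{z_{i+1}-z_i}\le(\sigma-1)\sum_{i=0}^{q-3}\ip{g_{i+1}-g_i}{z_{i+1}-z_i}.
\end{equation}
\end{definition}

For $q=3$, this is a rearrangement of \eqref{BB}. For $\sigma=1$, it is $q$-cyclic monotonicity \cite{Asp,BH}. Repeating the first point shows that the case $q=4$ implies the case $q=3$.

The condition is preserved by sums and by the operation $A\mapsto B^TA(B\,\cdot)$ for any matrix $B$. Subdifferentials of convex functions satisfy it. In particular, it passes from $G$ to $A_f$ whenever $f$ is $L$ plus a convex function of $x$ and a concave function of $y$.

In the next two examples, $d_i=z_{i+1}-z_i$.

\begin{example}\label{ex:linear}
Let $G$ be affine, and let its matrix have symmetric part $S\succeq0$ and skew part $W$. Suppose the numerical range lies in the sector $|\arg\lambda|\le\theta<\pi/2$, that is,
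\[
|\ip{Wd}{d'}|\le\tan\theta\,\|d\|_S\|d'\|_S,\qquad \|d\|_S^2=\ip{Sd}{d}.
\]
For $q=3$, put $h=(d_1-d_2)/2$. The left side of \eqref{angle} equals
\[
-\tfrac34\|d_0\|_S^2-\|h\|_S^2+\ip{Wd_0}{h}\le\tfrac14(\tan^2\theta-3)\|d_0\|_S^2.
\]
For $q=4$, it equals
\[
-\tfrac12\sum_{i=0}^3\|d_i\|_S^2+\ip{Wd_3}{d_0}+\ip{Wd_1}{d_2}\le\tfrac12(\tan^2\theta-1)\big(\|d_0\|_S^2+\|d_1\|_S^2\big).
\]
So \eqref{angle} holds with $\sigma=\max\{1,\frac14\sec^2\theta\}$ and $\sigma=\max\{1,\frac12\sec^2\theta\}$, respectively.
\end{example}

\begin{example}
Let $G$ be $\alpha$-strongly monotone and $\ell$-Lipschitz. Take $q=4$, subtract $g_0$ from every $g_i$, and put $s=\|d_0\|+\|d_1\|$. The left side of \eqref{angle} is at most
\[
\tfrac14\ell s^2+\ell s(s+\|d_3\|)-\alpha\|d_3\|^2\le\frac{3\ell^2}{2\alpha}s^2.
\]
Hence $G$ is $(4,1+3\ell^2/\alpha^2)$-angle-bounded. If each $\phi_i$ has such a saddle operator, the same constant serves for
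\[
L(x,y)=h_1(x)-h_2(y)+\sum_i\phi_i(B_ix,B_i'y),
\]
with arbitrary smooth convex $h_1,h_2$ and arbitrary matrices $B_i,B_i'$.
\end{example}

We use the following form of the accelerated projected gradient theorem \cite[Theorem~4.4]{BT}. For a $\Lambda$-smooth convex function minimized over a closed convex set, $k$ steps from $x^0$ give objective error at most $2\Lambda\|x^0-x^*\|^2/(k+1)^2$. Consequently,
\begin{equation}\label{agm}
\parbox{0.84\linewidth}{if the function is $\mu$-strongly convex and $2R$-smooth, then at most $6\sqrt{R/\mu}$ steps halve the distance to its minimizer.}
\end{equation}

\section{Original algorithms and their limits}

For unconstrained problems, EAG with a moving anchor \cite{ACS} takes the form
\begin{align*}
z^{k+1/2}&=z^k+\beta_k(\bar z^k-z^k)-\alpha_kG(z^k),\\
z^{k+1}&=z^k+\beta_k(\bar z^k-z^k)-\alpha_kG(z^{k+1/2}),\\
\bar z^{k+1}&=\bar z^k+\gamma_{k+1}G(z^{k+1}),\qquad \bar z^0=z^0.
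\end{align*}
It is a \emph{span method}: each query, and the output, lies in $z^0$ plus the span of the values of $G$ already computed. So are EAG, FEG and their restarted variants.

No choice of parameters gives a span method the rate $O(1/k^4)$ on our class. The exponent below is the one associated with a corner in classical polynomial approximation; see \cite{Nev,Bec} for the connection with matrix iterations. We give a short proof because we need the hard instance to be a saddle operator.

\begin{proposition}\label{prop:span}
Let $0<\theta<\pi/2$, $p=2-2\theta/\pi$ and $k\ge1$. There is an $R$-smooth convex-concave quadratic, with angle at most $\theta$ in the sense of Example~\ref{ex:linear}, on which the output $z$ of every span method with $k$ evaluations satisfies
\[
\|G(z)\|\ge\frac{R\|z^0-z^*\|}{(2k+2)^p}>0.
\]
\end{proposition}

\begin{proof}
By scaling and translation, take $R=2^p$ and $z^0=0$. Write
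\[
(1-\zeta)^p=\sum_{j\ge0}b_j\zeta^j,\qquad (1-\zeta)^{-p}=\sum_{j\ge1}\ell_j\zeta^{j-1},
\]
and set $b_j=0$ for $j<0$. Let $d=k+1$, and let $J$ be the $d\times d$ shifted Gr\"unwald matrix $J_{ij}=-b_{j-i+1}$. Put $G(z)=Jz-e_1$.

The Toeplitz symbol $-e^{-i\omega}(1-e^{i\omega})^p$ has modulus at most $2^p$. For $0<\omega<2\pi$, its argument is $(1-p/2)(\pi-\omega)\in[-\theta,\theta]$. Thus $\|J\|\le R$ and $J$ has angle at most $\theta$.

Let $E$ reverse the order of the coordinates. Then $EJ$ is symmetric. Taking $x$ and $y$ in the $+1$ and $-1$ eigenspaces of $E$, we see that $G$ is the saddle operator of $\frac12\ip{EJz}{z}-\ip{Ee_1}{z}$. This function is convex-concave because $G$ is monotone.

Put $\ell=(\ell_1,\dots,\ell_d)$. Since the two power series are reciprocal, $z^*=E\ell/\ell_{d+1}$ solves $Jz^*=e_1$, and $\ip{\ell}{Je_j}=0$ for $j\le k$. The output of a span method lies in $\operatorname{span}(e_1,\dots,e_k)$, because $J_{ij}=0$ for $i>j+1$. Therefore $\ip{\ell}{G(z)}=-1$. The numbers $\ell_j$ are positive and increasing, so
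\[
\frac{\|z^*\|}{\|G(z)\|}\le\frac{\|\ell\|^2}{\ell_{d+1}}\le\sum_{j=1}^d\ell_j=\prod_{j=1}^{d-1}\Big(1+\frac pj\Big)\le d^p.\qedhere
\]
\end{proof}

With $\theta=\pi/4$ the instance is $4$-cyclically monotone, and the bound is $\|G\|^2=\Omega(k^{-3})$. With $\theta=\pi/3$ it is $3$-cyclically monotone, and the bound is $\Omega(k^{-8/3})$.

\section{Best responses with a moving anchor}\label{sec:step}

We now anchor one player at a time. Fix $q$, $\sigma$ and $R$. Let $\cF(\mu_x,\mu_y)$ be the class of functions $f$ for which $G_f$ is $(q,\sigma)$-angle-bounded and
\[
f(x,y)-\tfrac{\mu_x}2\|x\|^2+\tfrac{\mu_y}2\|y\|^2
\]
is convex-concave and $R$-smooth. In this section $f\in\cF(\mu,\mu_y)$, with $0<\mu\le\mu_y$.

Choose $K\ge(2\sigma)^6$ and set
\begin{equation}\label{params}
H=K\mu,\qquad \eta=\frac1{2\sqrt K},\qquad
t=\begin{cases}(2\sigma)^{-1/2}K^{-1/4},&q=3,\\ (2\sigma)^{-1}K^{-1/6},&q=4,\end{cases}
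\qquad \beta=\frac{\eta}{2-t+\eta}.
\end{equation}
Thus $\eta=\sigma t^2$ when $q=3$, and $\eta=4\sigma^3t^3$ when $q=4$. In both cases
\[
K^{-1/3}\le t\le\frac1{4\sigma^2},\qquad \beta\le\eta\le\frac t4.
\]

Let $u(y)=\argmin_{x\in X}f(x,y)$ be the best response to $y$. Starting from $(x^0,y^0)\in\RR^n\times Y$ and $u^0=u(y^0)$, the method is
\begin{align}
\bar x^k&=(1-\beta)x^k+\beta u^k,\label{s1}\\
(\xi^k,v^k)&=\text{the saddle point on $Z$ of }f(x,y)+\tfrac H2\|x-\bar x^k\|^2,\label{s2}\\
y^{k+1}&=(1-\tfrac t2)y^k+\tfrac t2v^k,\qquad u^{k+1}=u(y^{k+1}),\label{s3}\\
x^{k+1}&=\bar x^k-\tfrac1{2H}a^k+\tfrac{t-\eta}2(u^{k+1}-\bar x^k),\label{s4}
\end{align}
where $a^k=H(\bar x^k-\xi^k)$. Without constraints, $a^k=\nabla_xf(\xi^k,v^k)$. The anchor therefore takes a step against the gradient, as in the $-\gamma_k$ variant of \cite{ACS}, and a further step toward a best response.

For the analysis, define
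\[
F(x,y)=\min_{\xi\in X}\big\{f(\xi,y)+\tfrac H2\|\xi-x\|^2\big\},\qquad
P(x)=\max_{y\in Y}F(x,y),\qquad Q(y)=\min_{x\in\RR^n}F(x,y),
\]
and let $v(x)=\argmax_{y\in Y}F(x,y)$. Our Lyapunov functional is
\[
V(x,y)=P(x)-Q(y)\ge0.
\]
By the minimax theorem, $P$ is the Moreau envelope of the restriction of $\max_{y\in Y}f(\cdot,y)$ to $X$. The standard properties of Moreau envelopes give the following facts.
\begin{enumerate}
\item[(F1)] $P$ and $F(\cdot,y)$ are $H$-smooth and $\frac\mu2$-strongly convex. The function $F(x,\cdot)$ is $\mu$-strongly concave. The minimizer of $F(\cdot,y)$ is $u(y)$.
\item[(F2)] If $y\in Y$ and $a=\nabla_xF(x,y)$, then $(a,b)\in A_f(x-a/H,y)$ for some $b$.
\item[(F3)] We have $(a,0)\in A_f(x-a/H,y)$ if and only if $y=v(x)$ and $a=\nabla P(x)$. In that case also $a=\nabla_xF(x,y)$.
\end{enumerate}
Here (F2) is the optimality condition for the minimum defining $F$, and (F3) is the optimality condition for the anchored saddle problem. In particular, $v^k=v(\bar x^k)$ and $a^k=\nabla P(\bar x^k)$.

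Freezing the opponent at $v(\bar x)$ gives a lower bound $F(\cdot,v(\bar x))$ on $P$. The next lemma shows that, under angle-boundedness, it also gives an upper bound along a shortened step. The error is linear in the gradient, with a coefficient $\eta$ much smaller than $t$.

\begin{lemma}\label{lem:key}
For all $\bar x,d\in\RR^n$, with $v=v(\bar x)$ and $a=\nabla P(\bar x)$,
\begin{equation}\label{key}
P\big(\bar x+(t-\eta)d\big)\le(1-t)P(\bar x)+tF(\bar x+d,v)-\eta\ip ad.
\end{equation}
\end{lemma}

\begin{proof}
Take points $x_0=x_q=\bar x$ and $x_1,\dots,x_{q-1}\in\RR^n$. Set $y_i=v(x_i)$ for $i\le q-2$, and $y_{q-1}=v$. Let $a_i=\nabla_xF(x_i,y_i)$, with $a_q=a_0$.

By (F2) and (F3), there are residuals $(a_i,b_i)$ at the points $(x_i-a_i/H,y_i)$, with $b_i=0$ for $i\le q-2$. Apply \eqref{angle} to them. The only $b_i$ that may be nonzero is paired with $y_0-y_{q-1}=0$, so all terms in $y$ vanish. Next replace $x_i-a_i/H$ by $x_i$. This does not increase the left side, since $\sum_i\ip{a_i}{a_{i+1}-a_i}\le0$, and it does not decrease the right side. Hence
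\begin{equation}\label{cycle}
\sum_{i=0}^{q-1}\ip{a_i}{x_{i+1}-x_i}\le(\sigma-1)\sum_{i=0}^{q-3}\ip{a_{i+1}-a_i}{x_{i+1}-x_i}.
\end{equation}
Both sides are unchanged if $a$ is subtracted from every $a_i$.

Define the convex functions
\begin{align*}
\varphi(s)&=P(\bar x+sd)-P(\bar x)-s\ip ad,\\
\psi(s)&=F(\bar x+sd,v)-P(\bar x)-s\ip ad.
\end{align*}
Both vanish at $0$, together with their derivatives. The claim \eqref{key} is the inequality $\varphi(t-\eta)\le t\psi(1)$.

\emph{Case $q=3$.} For $s\in(0,1]$, choose $x_1=\bar x+tsd$ and $x_2=\bar x+sd$. After division by $s$, \eqref{cycle} becomes
\[
(1-\sigma t)\varphi'(ts)\le\psi'(s).
\]
Integrating over $s$ gives $(1-\sigma t)\varphi(t)\le t\psi(1)$. By convexity, the left side is at least $\varphi(t-\sigma t^2)=\varphi(t-\eta)$.

\emph{Case $q=4$.} Put $\rho=2\sigma t\le1/(2\sigma)$. Choose $x_1=\bar x+\rho^2sd$, $x_2=\bar x+\rho sd$ and $x_3=\bar x+sd$. Now \eqref{cycle} becomes
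\[
c_1\varphi'(\rho^2s)+c_2\varphi'(\rho s)\le\psi'(s),
\]
where
\[
c_1=\sigma\rho-(2\sigma-1)\rho^2\in[0,\sigma\rho],\qquad c_2=1-\sigma\rho+(\sigma-1)\rho^2\in[0,1].
\]
Integrating and multiplying by $t$, we obtain
\[
\frac{tc_1}{\rho^2}\varphi(\rho^2)+\frac{tc_2}{\rho}\varphi(\rho)\le t\psi(1).
\]
Both weights lie in $[0,\frac12]$. By convexity and $\varphi(0)=0$, the left side is at least $\varphi(t(c_1+c_2))$. Finally, $t(c_1+c_2)=t(1-\sigma\rho^2)=t-\eta$.
\end{proof}

\begin{lemma}[Lyapunov functional]\label{lem:lyap}
The iteration \eqref{s1}--\eqref{s4} satisfies
\[
V(x^{k+1},y^{k+1})\le(1-\tfrac t2)V(x^k,y^k).
\]
\end{lemma}

\begin{proof}
Drop the index $k$, and mark the index $k+1$ by a plus sign. The point $x^+$ is the midpoint of $\bar x+(t-\eta)(u^+-\bar x)$ and $\bar x-a/H$. Use Lemma~\ref{lem:key} at the first of these and $H$-smoothness at the second:
\begin{equation}\label{primal}
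P(x^+)\le(1-\tfrac t2)P(\bar x)+\tfrac t2F(u^+,v)-\tfrac\eta2\ip a{u^+-\bar x}-\frac{\|a\|^2}{4H}.
\end{equation}
Concavity in $y$ and strong convexity in $x$ give
\begin{equation}\label{dual}
Q(y^+)=F(u^+,y^+)\ge(1-\tfrac t2)\big(Q(y)+\tfrac\mu4\|u^+-u\|^2\big)+\tfrac t2F(u^+,v).
\end{equation}
Convexity of $P$, together with \eqref{s1} and the identity $(1-\frac t2)\frac{\beta}{1-\beta}=\frac\eta2$, gives
\begin{equation}\label{coupling}
(1-\tfrac t2)P(\bar x)\le(1-\tfrac t2)P(x)+\tfrac\eta2\ip a{u-\bar x}.
\end{equation}
Combining \eqref{primal}--\eqref{coupling}, we find
\[
V(x^+,y^+)\le(1-\tfrac t2)V(x,y)-\Big[\frac{\|a\|^2}{4H}+\frac\eta2\ip a{u^+-u}+\frac\mu8\|u^+-u\|^2\Big].
\]
The bracket is nonnegative because $\eta^2\le\mu/(2H)$.
\end{proof}

\subsection{Proof of convergence for inexact steps}
A \emph{halving routine} takes a point with a residual and returns a point with a residual of at most half the norm. Let $N(\mu_x,\mu_y)$ be the least number of gradient evaluations with which a deterministic routine does this on all of $\cF(\mu_x,\mu_y)$. Exchanging the players shows that $N$ is symmetric.

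The subproblems in \eqref{s2} and \eqref{s3} only have to be solved to a relative accuracy depending on $K$. This is what avoids logarithmic losses in the condition number.

\begin{lemma}\label{lem:reduce}
If $0<\mu\le\min\{\mu_y,R\}$, then
\[
N(\mu,\mu_y)\le M\Big[N\big((K+1)\mu,\mu_y\big)+6\sqrt{R/\mu}\Big],
\]
where $M$ depends only on $K$ and $t$, and $1\le M\le Ct^{-1}\log^2K$.
\end{lemma}

\begin{proof}
Let the input be $(x^0,y^0)$, with a residual of norm $r>0$. Put
\[
\delta=\frac{tr}{64\sqrt K},\qquad T=\Big\lceil\frac4t\log(8\sqrt K)\Big\rceil.
\]
Run $T$ iterations of \eqref{s1}--\eqref{s4}, with two changes. First, compute each $u^k$ to within distance $\delta/H$ of $u(y^k)$. Second, solve \eqref{s2} up to a residual $\tilde g$ of norm at most $\delta$, and define $a^k$ by
\[
(a^k,b^k)=\tilde g-\big(H(\xi^k-\bar x^k),0\big)\in A_f(\xi^k,v^k).
\]
At the end, solve one more anchored problem to the same accuracy, with anchor $x^T$. Return its solution and the corresponding residual $(a,b)$ of $f$.

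\emph{Step 1: stability of $V$.} Since $V(\cdot,y)$ is nonnegative and $H$-smooth,
\begin{equation}\label{stabx}
\|\nabla P(x)\|^2\le2HV(x,y),\qquad \sqrt{V(x+h,y)}\le\sqrt{V(x,y)}+\sqrt{H/2}\,\|h\|.
\end{equation}
Let $P_b$ and $V_b$ be the functions associated with $f_b=f+\ip by$. This function belongs to the same class as $f$ and has the same best responses $u(y)$. Strong concavity gives $\frac\mu2\|y-v(x)\|^2\le V(x,y)$, and hence
\begin{align*}
V_b(x,y)&=\max_{y'\in Y}\big\{F(x,y')+\ip b{y'-y}\big\}-Q(y)\\
&\le V(x,y)+\|b\|\,\|y-v(x)\|+\frac{\|b\|^2}{2\mu}
\le\Big(\sqrt{V(x,y)}+\frac{\|b\|}{\sqrt{2\mu}}\Big)^2.
\end{align*}
Exchanging $f$ and $f_b$, we conclude that
\begin{equation}\label{stabb}
\big|\sqrt{V_b}-\sqrt V\big|\le\|b\|/\sqrt{2\mu}.
\end{equation}

\emph{Step 2: comparison with an exact step.} Put $\tilde x=\xi^k+a^k/H$. Then $\|\tilde x-\bar x^k\|\le\delta/H$ and $\|b^k\|\le\delta$. Define $\hat x$ by $\tilde x=(1-\beta)\hat x+\beta u(y^k)$, so that $\|\hat x-x^k\|\le2\delta/H$.

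Consider one exact iteration for $f_{b^k}$, started at $(\hat x,y^k)$. Its anchor is $\tilde x$, and by (F3) it produces the same $v^k$ and $a^k$ as the inexact iteration. It therefore ends at a point $(\hat x^+,y^{k+1})$ with $\|\hat x^+-x^{k+1}\|\le\delta/H$.

Apply Lemma~\ref{lem:lyap} to this exact iteration, and use \eqref{stabx} and \eqref{stabb} twice each. Since $K\ge64$,
\[
\sqrt{\mu V(x^{k+1},y^{k+1})}\le(1-\tfrac t4)\sqrt{\mu V(x^k,y^k)}+2\delta.
\]
The same bound holds with $\hat x^+$ in place of $x^{k+1}$. Strong convexity-concavity also gives
\[
V(x^0,y^0)\le\max_{y\in Y}f(x^0,y)-\min_{x\in X}f(x,y^0)\le\frac{r^2}{2\mu}.
\]
By induction,
\begin{equation}\label{invariant}
\sqrt{\mu V(x^k,y^k)}\le(1-\tfrac t4)^k\frac r{\sqrt2}+\frac r{8\sqrt K}\le r.
\end{equation}

\emph{Step 3: the output.} By \eqref{invariant}, $\sqrt{HV(x^T,y^T)}\le r/4$. The final residual satisfies $\|b\|\le\delta$ and $a=\nabla P_b(\tilde x)$ for a point $\tilde x$ within $\delta/H$ of $x^T$. Thus \eqref{stabx} and \eqref{stabb} give
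\[
\|a\|+\|b\|\le\sqrt{2HV(x^T,y^T)}+(2+\sqrt K)\delta\le\Big(\frac{\sqrt2}4+\frac3{64}\Big)r<\frac r2.
\]

\emph{Step 4: the cost.} Let $x_f$ be the minimizer of $P$, which is the first component of the saddle point of $f$. Strong monotonicity gives $\|x^0-x_f\|\le r/\mu$. By (F1), the bound $V(x,y)\le r^2/\mu$ implies $\|x-x_f\|\le2r/\mu$ and $\|x-u(y)\|\le2r/\mu$. Hence \eqref{invariant} yields
\[
\|x^k-x^0\|\le3r/\mu,\qquad \|u(y^k)-x^0\|\le5r/\mu,\qquad \|\bar x^k-x^0\|\le6r/\mu.
\]
The bound on $u(y^{k+1})$ already follows from the estimate at $(\hat x^+,y^{k+1})$, so it does not presuppose that $u^{k+1}$ has been computed accurately.

Start every anchored subproblem at $(x^0,y^0)$, where it has a known residual of norm at most $(1+6K)r$. Start every best-response computation at $x^0$. In either case,
\[
S=\big\lceil\log_2(448K^{3/2}/t)\big\rceil
\]
halvings achieve the required accuracy. The anchored functions belong to $\cF((K+1)\mu,\mu_y)$, and \eqref{agm} applies to the best responses. There are $T+1$ subproblems of each kind, so we may take $M=(T+1)S$.
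\end{proof}

\section{Nested moving anchors}

We solve each anchored subproblem by the same method, with the players exchanged. The moduli then follow the pattern
\[
(\mu,\mu)\ \longrightarrow\ \big((K+1)\mu,\mu\big)\ \longrightarrow\ \big((K+1)\mu,(K+1)\mu\big)\ \longrightarrow\ \cdots.
\]
Two levels multiply the number of subproblems by $M^2$ and divide the cost of a best response by at least $\sqrt K$. The usual accelerated proximal count $M\approx K^{1/2}$ would only give total cost of order $\kappa$. Full acceleration requires $M\lesssim K^{1/4}$, which Lemma~\ref{lem:reduce} provides up to logarithms.

The recursion stops when the problem is well conditioned.

\begin{lemma}\label{lem:base}
If $\mu\ge R$, then $N(\mu,\mu)\le5$.
\end{lemma}

\begin{proof}
The operator $G_f$ is $\mu$-strongly monotone and $2\mu$-Lipschitz. So $\Phi=\mathrm{Id}-G_f/(4\mu)$ is $\frac{\sqrt3}2$-Lipschitz. Given $g\in A_f(z)$, put
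\[
z^+=\Pi_Z\Phi(z),\qquad g^+=4\mu\big(\Phi(z)-\Phi(z^+)\big)\in A_f(z^+).
\]
Since $z=\Pi_Z(\Phi(z)+g/(4\mu))$, we have $\|z^+-z\|\le\|g\|/(4\mu)$. Therefore $\|g^+\|\le\frac{\sqrt3}2\|g\|$, and five steps halve the residual. Each step needs one new gradient, as we store the gradient at a point along with its residual.
\end{proof}

Write
\[
\omega_\sigma(s)=\exp\Big(C_\sigma\sqrt{\log(s+2)\,\log\log(s+2)}\Big),
\]
where $C_\sigma$ may increase from one statement to the next. Note that $\omega_\sigma(s)=s^{o(1)}$ as $s\to\infty$.

\begin{theorem}[Strongly convex-concave problems]\label{thm:strong}
Let $\kappa=R/\mu\ge1$. Then
\[
N(\mu,\mu)\le
\begin{cases}
C\sigma^{13/2}\sqrt\kappa,&q=4,\\
\omega_\sigma(\kappa)\sqrt\kappa,&q=3.
\end{cases}
\]
In particular, these bounds apply to halving the residual of any $R$-smooth, $\mu$-strongly convex-concave function whose saddle operator is $(q,\sigma)$-angle-bounded.
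\end{theorem}

\begin{proof}
By Lemma~\ref{lem:base} we may assume $\kappa>1$. Put $\mu_j=(K+1)^j\mu$ and $N_j=N(\mu_j,\mu_j)$. Let $I$ be the first index with $\mu_I\ge R$. Applying Lemma~\ref{lem:reduce} once for each player gives
\[
N_j\le M^2\Big(N_{j+1}+12\sqrt{R/\mu_j}\Big),\qquad j<I.
\]
Since $N_I\le5\le5\sqrt{R/\mu_{I-1}}$, it follows that
\begin{equation}\label{unroll}
N_0\le17M^2\sqrt\kappa\,\sum_{j=0}^{I-1}\Big(\frac{M^2}{\sqrt K}\Big)^j.
\end{equation}

If $q=4$, then $M^2\le C\sigma^2K^{1/3}\log^4K$. Take $K$ to be a sufficiently large absolute constant times $\sigma^{13}$. Then $M^2\le\sqrt K/2$, and \eqref{unroll} gives $N_0\le17\sqrt{K\kappa}$.

If $q=3$, then $M^2/\sqrt K\le C\sigma\log^4K$. Since $I\le1+\log\kappa/\log K$,
\[
N_0\le C\sqrt{K\kappa}\,\big(C\sigma\log^4K\big)^{1+\log\kappa/\log K}.
\]
The choice $K=(2\sigma)^6\exp\sqrt{\log(\kappa+2)\log\log(\kappa+2)}$ gives the stated bound.

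For the last assertion, if $G$ is $R$-Lipschitz and $\mu$-strongly monotone, then $G-\mu\,\mathrm{Id}$ is also $R$-Lipschitz. The function therefore belongs to $\cF(\mu,\mu)$.
\end{proof}

A standard continuation in the regularization now gives the main result.

\begin{theorem}[Nesterov's rate for angle-bounded minimax problems]\label{thm:main}
Let $L$ be $R$-smooth and convex-concave, let $z^*$ be a saddle point of \eqref{problem}, and suppose that $G$ is $(q,\sigma)$-angle-bounded. There is a deterministic first-order method which, given $z^0$, $R$, $q$, $\sigma$ and $\varepsilon\in(0,1)$, returns $z\in Z$ and $g\in G(z)+N_Z(z)$ with
\[
\|g\|\le\varepsilon R\|z^0-z^*\|.
\]
It uses at most $C\sigma^{13/2}\varepsilon^{-1/2}$ gradient evaluations if $q=4$, and at most $\omega_\sigma(1/\varepsilon)\,\varepsilon^{-1/2}$ if $q=3$. Thus a budget of $k\ge C_\sigma$ evaluations gives
\[
\|g\|^2\le\frac{C_\sigma R^2\|z^0-z^*\|^2}{k^4}\quad(q=4),\qquad
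\|g\|^2\le\frac{R^2\|z^0-z^*\|^2}{k^{4-o(1)}}\quad(q=3).
\]
\end{theorem}

\begin{proof}
Let $D=\|z^0-z^*\|$ and $\nu_i=2^{-i}R$. Define
\[
f_i(x,y)=L(x,y)+\tfrac{\nu_i}2\|x-x^0\|^2-\tfrac{\nu_i}2\|y-y^0\|^2\in\cF(\nu_i,\nu_i).
\]
Let $z_i^*$ be its saddle point on $Z$. Monotonicity of $A_L$ gives $\ip{z^0-z_i^*}{z_i^*-z^*}\ge0$, so $\|z_i^*-z^0\|\le D$.

Begin with $z=\Pi_Z(z^0-G(z^0)/R)$. Since $z^*=\Pi_Z(z^*-G(z^*)/R)$, we have $\|z-z^*\|\le2D$. The vector $G(z)-G(z^0)$ is a residual of $f_0$ at $z$, of norm at most $3RD$. Two halvings reduce it to at most $\nu_0D$.

Now suppose that $f_i$ has a residual $g_i$ at $z$ with $\|g_i\|\le\nu_iD$. Strong monotonicity gives $\|z-z_i^*\|\le D$, and so $\|z-z^0\|\le2D$. Hence $g_i-\nu_{i+1}(z-z^0)$ is a residual of $f_{i+1}$ of norm at most $4\nu_{i+1}D$. Two halvings establish the hypothesis at level $i+1$.

Stop at the first $i$ with $3\nu_i\le\varepsilon R$, and return $g=g_i-\nu_i(z-z^0)$. This is a residual of $L$ of norm at most $3\nu_iD$. Summing the bounds of Theorem~\ref{thm:strong} over $\kappa=1,2,4,\dots,2^i$, where $2^i\le6/\varepsilon$, gives the stated costs.
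\end{proof}

\begin{remark}
Convex minimization is a special case with $\sigma=1$. In high dimension, convex quadratics already force $\|G\|^2=\Omega(R^2\|z^0-z^*\|^2/k^4)$ for deterministic first-order methods \cite{Nem}. For fixed $\sigma$, Theorem~\ref{thm:main} is therefore optimal up to a constant when $q=4$, and has the optimal exponent when $q=3$. All coefficients and iteration counts of the method are fixed in advance. It uses neither function values nor the distance to the solution.
\end{remark}

\section{A lower bound under a pointwise angle condition}

Example~\ref{ex:linear} suggests replacing angle-boundedness by a condition on the Hessian:
\begin{equation}\label{hessian}
\ip{\nabla^2_{xy}L\,h'}{h}^2\le\tan^2\theta\,\ip{\nabla^2_{xx}L\,h}{h}\,\ip{-\nabla^2_{yy}L\,h'}{h'}
\end{equation}
at every point and for all $h,h'$. This says that every quadratic Taylor model of $L$ has angle at most $\theta$.

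The condition has a form that needs only first derivatives. For points $z=(x,y)$ and $z'=(x',y')$, put
\[
E_x=\ip{\nabla_xL(z)-\nabla_xL(z')}{x-x'},\qquad E_y=-\ip{\nabla_yL(z)-\nabla_yL(z')}{y-y'}.
\]
With $c=\cos\theta$, consider the requirement that, for all pairs of points,
\begin{equation}\label{pointwise}
(1+c)E_x+(1-c)E_y\ge0,\qquad (1-c)E_x+(1+c)E_y\ge0.
\end{equation}
For a convex-concave $C^2$ function, \eqref{pointwise} is equivalent to \eqref{hessian}. Indeed, its left sides are the integrals along the segment of
\[
(1\pm c)\ip{\nabla^2_{xx}L\,h}{h}\pm2c\ip{\nabla^2_{xy}L\,h'}{h}-(1\mp c)\ip{\nabla^2_{yy}L\,h'}{h'},\qquad (h,h')=z-z',
\]
and these quadratic forms are nonnegative exactly when \eqref{hessian} holds.

For quadratics satisfying \eqref{pointwise}, Theorem~\ref{thm:main} gives $\|G\|=O(k^{-2})$. The next theorem shows that nonlinear problems are polynomially harder, however small $\theta$ is. Its proof uses the resisting oracle of \cite{NY}, in the chain form of \cite{CDHS}, and smooths the instance by a Moreau envelope, as \cite{GN} does for minimization. The new element is a chain whose links have almost no stiffness until the maximizing player activates them.

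\begin{theorem}\label{thm:lower}
Let $0<\theta<\pi/2$, $R,D>0$ and $k\ge2$. Consider any deterministic method that makes $k$ queries to $(L,\nabla L)$. There is an unconstrained, $R$-smooth, convex-concave function $L$, in dimension $O(k\log k)$, which satisfies \eqref{pointwise} and has a saddle point within distance $D$ of the origin, such that the output $z$ of the method obeys
\[
\|G(z)\|\ge\frac{RD}{C\,(k\log k)^{1+\cos\theta}}.
\]
\end{theorem}

\begin{proof}
Let $w$ be the least positive integer with $(3/2)^{w-1}>8((k+1)w+1)^2$. Then $w=O(\log k)$. Set
\[
T=(k+1)w+1,\qquad \lambda=\tfrac12T^{-1-c},\qquad \delta=(\lambda/4)^{1/(1-c)}.
\]
We have $(2/3)^{w-1}<\lambda/4$ and $\delta\le\lambda/4$.

On the box $B=[0,1]^T\times[0,1]^T$, define
\[
f(x,y)=\sum_{i=1}^Ts_i^{1+c}(y_i+\delta)^{1-c}+\lambda\sum_{i=1}^Tx_i,\qquad s_i=(x_{i-1}-x_i)_+,\quad x_0=1.
\]
Our instance is a rotation of the envelope
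\begin{equation}\label{envelope}
L_0(\hat x,\hat y)=\min_{x\in[0,1]^T}\max_{y\in[0,1]^T}\big\{f(x,y)+\tfrac12\|x-\hat x\|^2-\tfrac12\|y-\hat y\|^2\big\}.
\end{equation}

\emph{Step 1: membership in the class.} The function $\phi(s,\tau)=s_+^{1+c}\tau^{1-c}$ is $C^1$ and convex-concave for $\tau>0$. It vanishes for $s\le0$. For $s>0$,
\[
\phi_{s\tau}^2=(1-c^2)^2(s/\tau)^{2c},\qquad -\phi_{ss}\phi_{\tau\tau}=c^2(1-c^2)(s/\tau)^{2c}.
\]
So \eqref{hessian} holds there, with equality. Splitting a segment where it crosses $s=0$ shows that $\phi$ satisfies \eqref{pointwise}. Therefore $f$ does too.

Let $z=(x,y)$ be the saddle point in \eqref{envelope}. The order of the minimum and the maximum may be exchanged, so $L_0$ is a Moreau envelope in each variable. It is convex-concave and differentiable, with saddle operator
\begin{equation}\label{yosida}
G_0(\hat z)=\hat z-z\in G_f(z)+N_B(z).
\end{equation}
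This is the Yosida approximation of a maximal monotone operator, so it is $1$-Lipschitz.

Since $B$ is a product, its normal cone contributes nonnegative terms to both $E_x$ and $E_y$. Replacing $z$ by $\hat z=z+G_0(\hat z)$ adds a squared norm to each. Thus $L_0$ satisfies \eqref{pointwise}. A saddle point of $f$ on $B$ is a zero of $G_0$ and has norm at most $\sqrt{2T}$.

\emph{Step 2: a query reveals at most $w$ new coordinates of each player.} Suppose $\hat x_i=\hat y_i=0$ for all $i>j$. We claim that $x_i=y_i=0$ for all $i>j+w$.

Fix $i>j$. If $y_i>0$, optimality in $y_i$ gives $y_i\le(1-c)s_i^{1+c}(y_i+\delta)^{-c}$. So $y_i\le s_i$ in every case. If $x_i>0$, optimality in $x_i$ gives
\[
x_i+\lambda\le(1+c)s_i^c(y_i+\delta)^{1-c}\le2(s_i+\delta)\le2s_i+\lambda/2.
\]
Here we discarded the nonnegative derivative of the next link. It follows that $x_i\le\frac23x_{i-1}$ and $x_{i-1}\ge\lambda/4$.

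If $x_i>0$ for some $i\ge j+w$, iterating these inequalities gives $\lambda/4\le x_{i-1}\le(2/3)^{w-1}$, a contradiction. Hence $x_i=0$ for $i\ge j+w$, and $y_i\le s_i=0$ for $i>j+w$. By \eqref{yosida}, both blocks of $G_0(\hat z)$ are supported on the first $j+w$ coordinates.

\emph{Step 3: the gradient is large until the last coordinate is reached.} Suppose $x_T=y_T=0$. Let $x'=(1,\dots,1,0)$ and $y'=(1,\dots,1)$. Since $\sum_is_i\ge1$,
\[
f(x,y')\ge\sum_is_i^{1+c}\ge T^{-c},\qquad f(x',y)=\delta^{1-c}+\lambda(T-1)\le\tfrac12T^{-c}.
\]
Convexity-concavity and \eqref{yosida} give
\[
f(x,y')-f(x',y)\le\ip{G_0(\hat z)}{z-(x',y')}\le\sqrt{2T}\,\|G_0(\hat z)\|.
\]
Consequently,
\begin{equation}\label{large}
\|G_0(\hat z)\|\ge\frac{\sqrt{2T}}{4T^{1+c}}.
\end{equation}

\emph{Step 4: arbitrary deterministic methods.} Take $L(x,y)=L_0(U^Tx,W^Ty)$, where $U$ and $W$ each have $T$ orthonormal columns in $\RR^{T+k+1}$. All the properties in Step 1 are preserved.

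Regard the output as query $k+1$. After each query, choose the next $w$ columns of each matrix orthogonal to its earlier columns and to the corresponding components of all queries so far. Choose the final column in the same way.

In the rotated coordinates, query $j$ is supported on the first $(j-1)w$ coordinates of each player. By Step 2, its answer depends only on the first $jw$ columns, so the construction is consistent. For the output, Step 2 gives $x_T=y_T=0$ in \eqref{envelope}, because $(k+1)w<T$. Thus \eqref{large} applies.

This proves the theorem for $R=1$ and $D=\sqrt{2T}$. Rescaling the variables and the function gives the general case.
\end{proof}

\section{Conclusion}

Moving anchors give more than an improved constant when the two players are anchored separately and the anchors are steered by best responses. On angle-bounded minimax problems they attain the exponent of smooth convex minimization, which no span method can do. A bound on the angle of the Jacobian at each point is not enough for this, whatever deterministic first-order method is used.

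Three quantitative questions remain open. We do not know whether the subpolynomial factor for $q=3$ is necessary. We have not optimized the dependence on $\sigma$, and the present constants are too large to suggest practical performance. Finally, Theorem~\ref{thm:lower} has no matching upper bound here, so the exact exponent under \eqref{pointwise} is still to be determined.

\end{document}
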